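# A UNIVERSALITY THEOREM FOR NEVANLINNA-PICK INTERPOLATION WITH REDUCED DEGREE

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $n+1$ interpolation conditions with positive definite Pick matrix, Byrnes, Georgiou and Lindquist parameterized the strictly positive real interpolants of degree at most $n$, as numerator-denominator pairs, by a convex set. We show that no such description survives when the bound $n$ is lowered, even by one. Given a compact polyhedron $K$ and an integer $k\ge1$, we construct scalar data with positive definite Pick matrix for which an iterated suspension of $K$ is a homotopy retract of the set of interpolants of degree at most $n-k$. This holds for complex and for real interpolants. In particular, every finitely generated abelian group is a summand of the homology of such a set with degree bound $n-1$. For complex interpolants we also obtain Betti numbers exponential in $n$ at the bound $n-1$, and we remove the suspension when $k$ may depend on $K$.

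## 1. Introduction

This paper concerns the solution set of the rational Nevanlinna-Pick problem when the degree bound is smaller than the customary one. Let $z_0,\dots,z_n$ be distinct points of $\mathbb D^c:=\{|z|>1\}\cup\{\infty\}$, and let $w_0,\dots,w_n$ be values for which the Pick matrix

$$P=\left[\frac{w_j+\bar w_l}{1-z_j^{-1}\bar z_l^{-1}}\right]_{j,l=0}^n$$

is positive definite. Denote by $\mathcal F_m$ the set of functions $f$ such that

(i) $f(z_j)=w_j$ for $j=0,\dots,n$;

(ii) $f$ is analytic and $\operatorname{Re}f\ge0$ in $\mathbb D^c$;

(iii) $f$ is rational of degree at most $m$.

We give $\mathcal F_m$ the topology of locally uniform convergence. Let $\mathcal P_m$ be the set of pairs $(a,b)$ of polynomials such that $a$ is monic of degree $m$ with all zeros in the open unit disc, $b/a\in\mathcal F_m$, and $\operatorname{Re}(b/a)>0$ on the unit circle. In the *self-conjugate case* the data are invariant under conjugation and only real coefficients are admitted. Otherwise we speak of the *complex case*.

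For $m=n$ the theory is complete. Following work of Georgiou [9, 10] and of Byrnes, Lindquist, Gusev and Matveev [6], Byrnes, Georgiou and Lindquist [2] parameterized $\mathcal P_n$ by spectral zeros and computed each solution by convex optimization. In particular, $\mathcal P_n$ is homeomorphic to a Euclidean space; see also [3, 5]. They point out that solutions of lower degree need not exist, and that these are responsible for the common factors in their parameterization.

One may still hope that $\mathcal P_{n-1}$ has a comparable description whenever it is nonempty. After all, it is cut out of a Euclidean space by a single additional interpolation condition. Moreover, for stability alone, slices of small codimension are known to be special: they contain polynomials with few distinct roots [7].

The purpose of this paper is to show that the transition is abrupt. For $m\ge n$ the space $\mathcal P_m$ is always Euclidean. For $m=n-1$ and suitable data it retracts, up to homotopy, onto an iterated suspension of any prescribed compact polyhedron.

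We know of no earlier result on the higher homology of these sets. The closest work on degrees below $n$ is [4], where it is shown that the minimal degree of a positive covariance extension has no generic value. Topological obstructions to convex parameterization are known for static feedback [8, 16]. In particular, Feng and Lavaei [8] obtain exponentially many components for decentralized multivariable gains. Ghane and Hassibi [11] recently proved that scalar $H^\infty$ model reduction is NP-hard. Our statement is modeled on Mnëv's universality theorem [14], although we obtain homotopy retracts rather than homotopy types.

Section 2 illustrates the mechanism, and Section 3 fixes notation. The main results are stated in Section 4. In Section 5 we produce the required topology in the sublevel sets of an explicit sum of residues, and in Section 6 we turn such a sum into interpolation data. Auxiliary proofs are collected in the appendix.

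## 2. Motivating examples

**Example 1: An empty solution set.** Let $w_1=\dots=w_n=1$, and let $w_0\ne1$ be close to $1$. Then $P>0$. For any interpolant, $f-1$ is a nonzero function with $n$ zeros, so $\mathcal F_{n-1}$ is empty. This says nothing about the shape of nonempty solution sets.

**Example 2: Lightly damped poles.** For distinct real $t_j$ and positive $y_j$, the maximum modulus on the real line of

$$\sum_{j=1}^m\frac{\varepsilon r_j}{z-t_j+i\varepsilon y_j}$$

tends to $\max_j|r_j|/y_j$ as $\varepsilon\to0$. If the total damping $\sum y_j$ is prescribed, this limit can be kept below $1$ exactly when $\sum|r_j|<\sum y_j$. We shall see that $m+2$ interpolation conditions can prescribe both the $r_j$ and the total damping as functions of the $t_j$. The problem then reduces to one inequality in the frequencies $t_j$.

**Example 3: A fold.** The set $\{s^3/3-s\le0\}$ has two components. We shall reproduce this cubic with two nearby poles. The remaining poles can be made to control its linear coefficient, and this couples many such folds to each other.

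## 3. Preliminaries and notation

We use the following result [2, Theorem 4.1 and Corollary 4.2], in which $a^*(z):=\overline{a(1/\bar z)}$. *If $P>0$ and $\Psi$ is a pseudo-polynomial of degree at most $n$ which is positive on the unit circle, then there is exactly one $(a,b)\in\mathcal P_n$ for which $ab^*+a^*b$ is a positive multiple of $\Psi$.* We record a direct consequence for comparison.

**Proposition 3.1.** *If $P>0$ and $m\ge n$, then $\mathcal P_m$ is homeomorphic to a Euclidean space.*

All polyhedra will be compact and nonempty. A polyhedron $Y$ *occurs in degree $m$*, for given data, if there are continuous maps

$$Y\longrightarrow\mathcal P_m\longrightarrow\mathcal F_m\longrightarrow Y,\tag{3.1}$$

the middle one being $(a,b)\mapsto b/a$, whose composite is homotopic to the identity. Then $Y$ is a homotopy retract of both $\mathcal P_m$ and $\mathcal F_m$, and its homology groups are direct summands of theirs. We write $\Sigma^\nu K$ for the $\nu$-fold reduced suspension of $K$. Its reduced homology is that of $K$, shifted by $\nu$.

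A continuous real function $F$ on a manifold *carries $Y$ at level $c$* if there are continuous maps

$$\iota:Y\to\{F<c\},\qquad\varrho:\{F\le c\}\to Y$$

such that $\varrho\iota$ is homotopic to the identity and $\varrho$ is constant outside a compact set.

We call $F$ a *limit* of a class of functions if, for each relatively compact open subset $U$ of its domain and each $\delta>0$, there are a member $F'$ of the class and an open embedding $\Phi$ of $U$ into the domain of $F'$ with $|F'\circ\Phi-F|<\delta$ on $U$. A limit of limits is again a limit.

**Lemma 3.2.** *Suppose that $F$ carries $Y$ at level $c$. Then there are a relatively compact open set $U$ and a $\delta>0$ such that every continuous function within $\delta$ of $F$ on $U$ carries $Y$ at level $c$. If $F$ is a limit of a class, some member of the class carries $Y$ at level $c$.*

It is convenient to work in the upper half plane $\mathbb H$. Let $\mathcal R_m$ be the manifold of rational functions $S=b/a$ of degree exactly $m$ which are bounded in $\mathbb H$, and set $\|S\|:=\sup_{\mathbb H}|S|$. The tangent space at $S$ is $\{h/a^2\mid\deg h\le2m\}$. Hence evaluation at $2m+1$ or fewer distinct points of $\overline{\mathbb H}\cup\{\infty\}$ is a submersion. Prescribing the values at no more than $2m+1$ nodes in $\mathbb H$ therefore defines a submanifold $\mathcal N\subset\mathcal R_m$, which we call an *interpolation manifold*. In the self-conjugate case, data and functions are required to have the symmetry $S(-\bar z)=\overline{S(z)}$.

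**Lemma 3.3.** *Let $m\ge1$. If the norm on an interpolation manifold in $\mathcal R_m$ with $n+1$ nodes carries $Y$ at a positive level, then $Y$ occurs in degree $m$ for some $n+1$ conditions with $P>0$.*

Finally, we use the implicit function theorem in the following form. If $E_\eta$ is a smooth family of maps and $0$ is a regular value of $E_0$, then each relatively compact open subset of $E_0^{-1}(0)$ has open embeddings into $E_\eta^{-1}(0)$ which tend uniformly to the inclusion as $\eta\to0$.

## 4. A universality theorem for interpolants of reduced degree

The results of this section are proved at the end of Section 6.

**Theorem 4.1.** *Let $K$ be a polyhedron and let $k\ge1$. There are integers $\nu\ge1$ and $n>k$, and $n+1$ interpolation conditions with $P>0$, for which $\Sigma^\nu K$ occurs in degree $n-k$. This holds in both the complex and the self-conjugate case.*

**Corollary 4.2.** *For every finitely generated abelian group $A$ there are data with $P>0$ such that $A$ is a direct summand of an integral homology group of each of the following spaces: $\mathcal P_{n-1}$, $\mathcal F_{n-1}$, and the set of pairs in $\mathcal P_n$ having a common factor.*

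*Proof.* Apply Theorem 4.1 with $k=1$ and $H_1(K)\cong A$. The middle map in (3.1) factors through the third space by $(a,b)\mapsto(za,zb)$. $\square$

The third space corresponds to the choices of spectral zeros for which the method of [2] returns an interpolant of degree less than $n$.

**Theorem 4.3.** *In the complex case, for each even $n\ge8$ there are $n+1$ conditions with $P>0$ for which $\mathcal P_{n-1}$ and $\mathcal F_{n-1}$ have a Betti number at least $2^{n/2}/(2n)$.*

Thus a CW model of $\mathcal P_{n-1}$ may need exponentially many cells. If the degree may drop further, no suspension is needed.

**Theorem 4.4.** *In the complex case, every polyhedron $K$ occurs in some degree $m<n$ for some $n+1$ conditions with $P>0$.*

In particular, every finitely presented group is a retract of the fundamental group of a component of some $\mathcal P_m$.

## 5. The model functions

Let $\Pi_d$ be the space of real polynomials of degree less than $d$. We begin with functions which examine a polynomial one point at a time. The staggered grids in the next proof are borrowed from Kolmogorov's superposition theorem [12, 15].

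**Lemma 5.1.** *For every polyhedron $K$ there are an integer $d$, distinct real points $x_1,\dots,x_J$, continuous functions $\varphi_j\ge0$ and a constant $c>0$ such that*

$$G(p):=\sum_{j=1}^J\varphi_j(p(x_j))-c,\qquad p\in\Pi_d,\tag{5.1}$$

*carries $K$ at level $0$, and $\{G\le0\}$ is compact.*

*Proof.* Embed $K$ in $\mathbb R^r$, with the maximum norm, so that its closed $1$-neighborhood retracts onto it. Put $M=r^2+1$ and $d=Mr$. Fix distinct real numbers $\xi_1,\dots,\xi_M,y_1,\dots,y_d$, and let

$$W:=\{p\in\Pi_d\mid p(y_j)=0\text{ for }j\le d-r\}.$$

Each functional $p\mapsto p(\xi_\mu)$ is nonzero on $W$. Identify $W$ with $\mathbb R^r$ by a generic linear isomorphism, so that all these functionals are injective on $\mathbb Z^r$.

For small $\eta\ge0$, call $\xi_\mu,\xi_\mu+\eta,\dots,\xi_\mu+(r-1)\eta$ the $\mu$th *cluster*, counted with multiplicity if $\eta=0$. Let $u_\mu(p)$ be the element of $W$ which agrees with $p$ on this cluster. The map $p\mapsto(u_1(p),\dots,u_M(p))$ is an isomorphism $\Pi_d\to W^M$ taking $W$ onto the diagonal. By divided differences it depends continuously on $\eta\ge0$. Hence the seminorms

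$$\omega(p):=\max_{\mu,\mu'}|u_\mu(p)-u_{\mu'}(p)|\quad\text{and}\quad\max_{j\le d-r}|p(y_j)|,$$

both with kernel $W$, agree within a factor $C$ independent of small $\eta$. Put $h=1/(3C^2+2)$, and let $\Lambda$ be the finite set of points of $h\mathbb Z^r$ within distance $h$ of $K$.

Choose continuous $\psi_\mu:\mathbb R\to\mathbb R$ with $|\psi_\mu(t)-t|\le h$, such that $\psi_\mu(t)\in h\mathbb Z$ unless the fractional part of $t/h$ lies in $((\mu-1)/M,\mu/M)$. For $v\in K$, define $\iota(v)\in\Pi_d$ by $u_\mu(\iota(v))=\psi_\mu(v)$, where $\psi_\mu$ acts on each coordinate. Each coordinate is exceptional for at most one $\mu$. Thus $u_\mu(\iota(v))\in\Lambda$ for all but at most $r$ indices $\mu$. Moreover, $|\iota(v)(y_j)|\le B_j$ with constants independent of $v$ and $\eta$, and we may take $B_j=2Ch$ for $j\le d-r$.

For small positive $\eta$ and $\delta$, define

$$G(p)=\frac{M}{Ch}\sum_{j=1}^d\max\{0,|p(y_j)|-B_j\}+\sum_x\min\Big\{1,\ \frac1\delta\min_{\lambda\in\Lambda}|p(x)-\lambda(x)|\Big\}-r^2-\frac12,$$

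where $x$ runs through all cluster points. Then $G(\iota(v))\le-1/2$.

Conversely, suppose that $G(p)\le0$. Then $|p(y_j)|\le B_j+Ch$ for all $j$. Hence $p$ lies in a bounded set independent of $\eta$ and $\delta$, and $\omega(p)\le3C^2h$. Since $M>r^2+1/2$, there is a cluster, say the $\mu$th, all of whose terms are less than $1$. For each of its points $x$ there is a $\lambda_x\in\Lambda$ with $|p(x)-\lambda_x(x)|<\delta$, and therefore

$$\lambda_x(\xi_\mu)=p(\xi_\mu)+O(\eta+\delta).$$

Distinct elements of $\Lambda$ have distinct values at $\xi_\mu$. So, if $\eta$ and $\delta$ are small, all these $\lambda_x$ equal one $\lambda$. Fixing $\eta$ and decreasing $\delta$, we obtain $|u_\mu(p)-\lambda|\le h$, uniformly in $p$.

Consequently $u_1(p)$ is within $3C^2h+2h=1$ of $K$. Let $\varrho(p)$ be its image under the retraction. The segment from $\psi_1(v)$ to $v$ provides a homotopy from $\varrho\iota$ to the identity. $\square$

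Next we replace the $\varphi_j$ by folds. A *cubic function* is a function on $\Pi_d\times\mathbb R^N\times\mathbb R^N$ of the form

$$\Gamma(p,s,y)=\sum_{j=1}^N\alpha_j\Big(\frac{s_j^3}{3}+s_j\big(p(x_j)-c_j\big)\Big)+|y|^2-c.\tag{5.2}$$

Here $\alpha_j>0$, the numbers $x_j,c_j,c$ are real, and $|y|$ is the Euclidean norm. The $x_j$ may repeat, and $d=0$ is allowed.

**Proposition 5.2.** *For every polyhedron $K$ there are a $\nu\ge1$ and a cubic function which carries $\Sigma^\nu K$ at level $0$.*

*Proof.* Take $G$ from Lemma 5.1. Let $B$ be an open ball containing $\{G\le0\}$ and the set $U$ of Lemma 3.2, and let $R$ bound all $|p(x_j)|$ on $\bar B$.

The functions $(c'-u)^{3/2}$, $c'>R$, span a dense subspace of $C[-R,R]$. Indeed, expansion in $u/c'$ shows that an annihilating measure has all moments zero. We may therefore approximate $G$ on $\bar B$ by

$$G_1(p)=\sum_{j=1}^\nu\gamma_j\,b_j(p)^3-c,\qquad b_j(p):=\sqrt{c_j-p(x_j)},$$

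with $c_j>R$ and with the points $x_j$ relabeled and possibly repeated. We do this so that $G_1>0$ on $\partial B$ and $G_1|_B$ carries $K$ at level $0$, by maps $\iota$ and $\varrho$. Consider

$$H(p,y,w):=G_1(p)+|y|^2-|w|^2\quad\text{on }B\times\mathbb R^{3\nu}\times\mathbb R^\nu.$$

First, $H$ is a limit of cubic functions. Use each pair $(x_j,c_j)$ twice in (5.2), with weights $\alpha_j^\pm\to\infty$ satisfying $\frac23(\alpha_j^--\alpha_j^+)=\gamma_j$. The substitution $s=\pm b_j+e/\sqrt{\alpha_j^\pm b_j}$ gives

$$\alpha_j^\pm\Big(\frac{s^3}{3}-sb_j^2\Big)=\mp\frac23\alpha_j^\pm b_j^3\pm e^2+o(1),$$

uniformly on compact sets. Summation yields $H$.

By Lemma 3.2 it remains to show that $H$ carries $\Sigma^\nu K$. For small $\delta$, the set $\{G_1\le\delta^2\}$ is compact in $B$, and $\varrho$ extends to it because $K$ is an absolute neighborhood retract. Fix $v_0\in K$, and realize $\Sigma^\nu K$ as $K\times\mathbb R^\nu$ with $\{v=v_0\}\cup\{|w|\ge\delta\}$ collapsed to a point. On $\{H\le0\}$, send $(p,y,w)$ to $[\varrho(p),w]$ if $|w|\le\delta$, and to the base point otherwise. This map is continuous and is constant outside a compact set.

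In the other direction, extend $\iota$ to a map from the cone $CK$ into the convex set $B$. Choose $A>\delta$ with $A^2>\max_{\bar B}G_1$. Then $(v,w)\mapsto(\iota(v),0,w)$ maps

$$\big(K\times\{|w|\le A\}\big)\cup\big(CK\times\{|w|=A\}\big)$$

into $\{H<0\}$. Since $\varrho\iota\simeq\mathrm{id}$, the composite to $\Sigma^\nu K$ is homotopic to the map which collapses the subcomplex $\{v=v_0\}\cup\{|w|\ge\delta\}$ of this space. That subcomplex is contractible, so the composite is a homotopy equivalence. Precomposing with a homotopy inverse completes the proof. $\square$

Uncoupled folds already give large Betti numbers, as shown in the appendix.

**Proposition 5.3.** *For $1\le l<N$, some cubic function with $d=0$ and $N$ terms carries a wedge of $\binom{N-1}{l}$ spheres of dimension $l$ at level $0$.*

We now come to the functions suggested by Example 2. A *residue function of order $\mu$* is

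$$F(\sigma)=\sum_{j=1}^\mu\left|\frac{\tau(t_j)}{\sigma'(t_j)}\right|+\ell(\sigma),\tag{5.3}$$

defined on the monic polynomials $\sigma$ of degree $\mu$ with real zeros $t_1<\dots<t_\mu$. Here $\tau\neq0$ is a real polynomial of degree at most $\mu$, and $\ell$ is a real affine function of the coefficients of $\sigma$. This class is closed under multiplication by positive constants and addition of affine functions.

**Proposition 5.4.** *Every cubic function (5.2) is a limit of residue functions of order $d+2N$.*

*Proof.* By perturbation we may assume that the $x_j$ are distinct. Choose monic $\tau_0$ and $\sigma_0$ of degree $d$, with simple real zeros to the left of all $x_j$, interlacing so that all residues of $\tau_0/\sigma_0$ are positive. If $d=0$, take $\tau_0=\sigma_0=1$. Let $V$ be a neighborhood of $\sigma_0$ among the monic polynomials in which these properties persist. Set

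$$q(w):=(w-3)^2+3,\qquad g(w):=\sqrt{wq(w)}=\sqrt{(w-2)^3+8}.$$

*Step 1.* We claim that, for all $A_j,\beta_j>0$ and all affine $\ell$, the function

$$\sum_{j=1}^NA_j\big(g(w_j)\cosh y_j-\beta_j\sigma(x_j)w_j^2\big)+\ell(\sigma)\tag{5.4}$$

of $\sigma\in V$, $w_j>0$ and $y_j\in\mathbb R$ is a limit of residue functions.

Fix $\kappa_j,\lambda_j>0$ and put $\eta_j=\kappa_j\eta$. With new variables $D_j>0$, define

$$\tau(z)=\tau_0(z)\prod_j\eta_j^2\,q\Big(\frac{x_j-z}{\eta_j}\Big),$$

$$\hat\sigma(z)=\sigma(z)\prod_j(z-x_j+\eta_jw_j)(z-x_j+\eta_jw_j-\eta_jD_j).$$

On a relatively compact open set, and for small $\eta>0$, the map $(\sigma,w,D)\mapsto\hat\sigma$ is an open embedding. The only negative residues of $\tau/\hat\sigma$ are those at $x_j-\eta_jw_j$. They equal

$$-\frac{\eta_jq(w_j)}{\rho_jD_j}\,(1+O(\eta)),\qquad\rho_j:=\frac{\sigma(x_j)}{\tau_0(x_j)}>0.$$

Since $\tau$ and $\hat\sigma$ are monic of the same degree, the sum of all residues is affine in $\hat\sigma$. Thus $\frac1{2\eta}\sum(|\mathrm{res}|-\mathrm{res})$ is a residue function, and it tends to $\sum_j\kappa_jq(w_j)/(\rho_jD_j)$.

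We add affine terms of two kinds. A suitable constant multiple of $\eta^{-2}\hat\sigma(x_j)$ tends to $\kappa_j\lambda_j^2\rho_jw_j(D_j-w_j)$. Also, the polynomial quotient of $\hat\sigma$ by $\prod(z-x_j)^2$ is affine in $\hat\sigma$ and tends to $\sigma$, which supplies $\ell(\sigma)$.

Now replace $D_j$ by $y_j$, where $e^{y_j}=\lambda_j\rho_jD_j\sqrt{w_j/q(w_j)}$. Omitting indices, we have

$$\frac{q(w)}{\rho D}+\lambda^2\rho w(D-w)=2\lambda g(w)\cosh y-\lambda^2\rho w^2.$$

This gives (5.4) with $A_j=2\kappa_j\lambda_j$ and $\beta_j=\lambda_j/(2\tau_0(x_j))$, which are arbitrary positive numbers.

*Step 2.* Let $\gamma(v):=g(\sqrt v)$, so that $\gamma'(w^2)=3(w-2)^2/(4wg(w))$. The logarithmic derivative of this expression with respect to $w$ is

$$\frac2{w-2}-\frac1w-\frac{3(w-2)^2}{2((w-2)^3+8)}.$$

At $w=6$ it vanishes and has derivative $-1/24$. Hence

$$\gamma(36-t)=\gamma(36)-\gamma_1t+\tfrac13\gamma_3t^3+O(t^4),\qquad\gamma_1,\gamma_3>0.$$

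In (5.4), put

$$\sigma=\sigma_0+\delta^2p,\qquad w_j^2=36-\delta\theta_js_j,\qquad y_j=\delta^{3/2}\tilde y_j,\qquad\beta_j=\frac{\gamma_1}{\sigma_0(x_j)+\delta^2c_j},$$

where $\theta_j:=\sqrt{\gamma_1/(\gamma_3\sigma_0(x_j))}$. Then $\beta_j\sigma(x_j)=\gamma_1+\delta^2\beta_j(p(x_j)-c_j)$, and the terms of order $\delta$ cancel. The $j$th bracket becomes

$$g(6)-36\beta_j\sigma(x_j)+\delta^3\Big[\gamma_3\theta_j^3\Big(\frac{s_j^3}3+s_j(p(x_j)-c_j)\Big)+\frac{g(6)}2\tilde y_j^2\Big]+O(\delta^4).$$

Take $A_j=\alpha_j/(\gamma_3\theta_j^3\delta^3)$, and choose $\ell$ to cancel the first two terms and to supply the constant $-c$. After rescaling the $\tilde y_j$, the limit as $\delta\to0$ is (5.2). $\square$

## 6. Construction of the interpolation data

We first make Example 2 precise.

**Proposition 6.1.** *Suppose that a residue function of order $\mu\ge1$ carries $Y$ at level $0$. Put $m=\mu+1$ in the complex case and $m=2\mu$ in the self-conjugate case. For every $\delta>0$ there is an interpolation manifold $\mathcal N\subset\mathcal R_m$ with $m+2$ nodes such that the norm on $\{S\in\mathcal N\mid|S(0)|<\delta\}$ carries $Y$ at level $1$.*

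*Proof. Step 1: Normalization.* Only a compact set of polynomials is involved in carrying $Y$. After a translation of the variable, we may therefore restrict (5.3) to $t_1>0$.

Let $\mathcal T$ be the manifold of monic polynomials of degree $m$ with distinct nonzero real zeros of sum $T$. In the self-conjugate case we take $T=0$ and admit only even polynomials. We claim that, for a suitable $T$, $Y$ is carried at level $0$ by a function

$$\hat F(\hat\sigma)=\sum_{j=1}^mR_j+\hat\ell(\hat\sigma),\qquad R_j:=\left|\frac{\hat\tau(\hat t_j)}{\hat\sigma'(\hat t_j)}\right|,\qquad\hat\sigma\in\mathcal T,\tag{6.1}$$

where $\hat\tau$ has degree $m+2$ and simple zeros in $\mathbb H$, and $\hat\ell$ is real and linear. In the self-conjugate case, these zeros are to be invariant under $z\mapsto-\bar z$, and $\hat\ell$ is to vanish on odd polynomials.

Disregard for a moment the conditions on $\hat\tau$. In the self-conjugate case, $\hat\sigma(z)=\sigma(z^2)$ and $\hat\tau(z)=z\tau(z^2)$ reproduce (5.3) exactly. In the complex case take

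$$\hat\sigma(z)=\sigma(z)\Big(z-T+\sum t_j\Big),\qquad\hat\tau(z)=\tau(z)(z-T),$$

and let $T\to\infty$. The first $\mu$ terms $R_j$ tend to those of (5.3). The last tends to the affine function $|\tau_\mu|\sum t_j$, where $\tau_\mu$ is the coefficient of $z^\mu$ in $\tau$. Since $-\hat\sigma/T\to\sigma$, every affine function of $\sigma$ is a limit of linear functions of $\hat\sigma$. So Lemma 3.2 applies.

Now replace the zeros of $\hat\tau$ in the lower half plane by their conjugates, which preserves $|\hat\tau|$ on $\mathbb R$. Raise the degree to $m+2$ by factors $1+iz/R$ with $R$ large. Then perturb the zeros so that they are distinct and lie in $\mathbb H$, retaining the symmetry where required. Lemma 3.2 proves the claim. We drop the hats and take the leading coefficient of $\tau$ to be positive.

*Step 2: The data.* The nodes are the zeros $\zeta_0,\dots,\zeta_{m+1}$ of $\tau$. For a vector $v$ of values, set

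$$L_v(u):=-\sum_l\frac{v_l\,u(\zeta_l)}{\tau'(\zeta_l)},\qquad\deg u\le m.$$

Every complex linear functional on these polynomials arises in this way, and $L_v=0$ exactly when $v$ is constant. For $\varepsilon>0$, let $v$ be the unique vector with $\sum v_l=0$ and

$$L_v(u)=\varepsilon\big(Tu_m+u_{m-1}+i\varepsilon\ell(u)\big).\tag{6.2}$$

Here $u_j$ is the coefficient of $z^j$, and $\ell$ is extended complex linearly.

Consider $S=r_0+\sum_{j=1}^m r_j/(z-p_j)$, with distinct poles in the lower half plane, and put $a=\prod(z-p_j)$. Since $Su/\tau=O(z^{-2})$, the residue theorem gives

$$-\sum_l\frac{S(\zeta_l)u(\zeta_l)}{\tau'(\zeta_l)}=\sum_{j=1}^m\frac{r_ju(p_j)}{\tau(p_j)}.$$

Test this identity on the basis consisting of $a$ and the $a/(z-p_j)$. It follows that $S$ interpolates $v$ if and only if

$$L_v(a)=0,\qquad r_j=\frac{\tau(p_j)}{a'(p_j)}L_v\Big(\frac a{z-p_j}\Big)\quad(1\le j\le m),\qquad\sum_lS(\zeta_l)=0.\tag{6.3}$$

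The last equation determines $r_0$. Thus the poles, subject to $L_v(a)=0$, parameterize an open part of $\mathcal N$ wherever $r_1,\dots,r_m\neq0$.

*Step 3: The limit.* Write $p_j=t_j-i\varepsilon y_j$ with $y_j>0$. The equation $L_v(a)=0$ becomes

$$\sum t_j+\varepsilon\operatorname{Im}\ell(a)=T,\qquad\sum y_j+\operatorname{Re}\ell(a)=0.\tag{6.4}$$

These equations are smooth in $\varepsilon$ and regular at $\varepsilon=0$, where they define

$$\mathcal M=\Big\{(\sigma,y)\ \Big|\ \sigma\in\mathcal T,\ y_j>0,\ \sum y_j=-\ell(\sigma)\Big\}.$$

In the self-conjugate case, write $u^\#(z)=\overline{u(-\bar z)}$. Then $\tau^\#=\tau$, and (6.2) gives $L_v(u^\#)=-\overline{L_v(u)}$, so $v$ is symmetric by uniqueness. We take the poles in pairs $p,-\bar p$ and restrict $\mathcal M$ accordingly. Then $S$ is symmetric, the first equation in (6.4) holds identically, and the second is still regular.

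In either case, each relatively compact open subset of $\mathcal M$ embeds openly in $\mathcal N$ for small $\varepsilon$. Indeed, (6.3) gives

$$r_j=\varepsilon\frac{\tau(t_j)}{\sigma'(t_j)}+O(\varepsilon^2)\neq0,\qquad r_0=O(\varepsilon).$$

On the real line, the $j$th partial fraction has maximum modulus $|r_j|/(\varepsilon y_j)$, and it is $O(\varepsilon)$ away from $t_j$. Hence, uniformly on compact sets,

$$S(0)\to0,\qquad\|S\|\to F_0(\sigma,y):=\max_jR_j/y_j.$$

The set $\{F_0\le1\}$ is given by $y_j\ge R_j$, and the $R_j$ are positive. It therefore projects properly onto the set $\{F\le0\}$ of (6.1). Over $\{F<0\}$, the formula $y_j=-\ell(\sigma)R_j/\sum_lR_l$ defines a section with values in $\{F_0<1\}$. Consequently $F_0$ carries $Y$ at level $1$, and Lemma 3.2 finishes the proof. $\square$

To increase $n-m$, we insert small interpolation problems near the boundary. Separation of scales near the stability boundary is also used in the hardness reductions of [11, 13].

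An *attachment of degree $l\ge1$* is a continuous family $g_\gamma\in\mathcal R_l$, indexed by $\gamma$ in an open set $O\subset\mathbb C$, such that $g_\gamma(\infty)=\gamma$ and the values of $g_\gamma$ at some $2l$ distinct points of $\mathbb H$ do not depend on $\gamma$. In the self-conjugate case, $O$ is open in $\mathbb R$ and the points and functions are symmetric. The next two lemmas are proved in the appendix.

**Lemma 6.2.** *Let $\mathcal N\subset\mathcal R_m$ be an interpolation manifold, possibly without nodes. Let $X\subset\mathbb R$ be finite, with $X=\{0\}$ in the self-conjugate case. For each $x\in X$ let $g^x$ be an attachment of degree $l_x$, and put $L=\sum l_x$. Then*

$$S\mapsto\max\Big\{\|S\|,\ \max_{x\in X}\|g^x_{S(x)}\|\Big\},\tag{6.5}$$

*on the open subset of $\mathcal N$ where it is defined, is a limit of norms on interpolation manifolds in $\mathcal R_{m+L}$ having $2L$ more nodes than $\mathcal N$.*

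**Lemma 6.3.** *Let $\Omega,\Omega'\subset\mathbb C$ be disjoint compact sets, where $\Omega$ is nonempty and has connected complement. There is an attachment with $\Omega\subset O$ and $\Omega'\cap O=\emptyset$ such that $\{\gamma\in O\mid\|g_\gamma\|\le A\}$ is closed in $\mathbb C$ for every $A$.*

*Proof of Theorem 4.1.* By Propositions 5.2 and 5.4 and Lemma 3.2, some residue function carries $Y=\Sigma^\nu K$ at level $0$. For $k=1$, apply Proposition 6.1 and Lemma 3.3, with $n=m+1$.

For $k>1$, put $l=k-1$ and $g_0(z)=\frac12(i/(z+i))^l$. Evaluation at $i,2i,\dots,2li,\infty$ is a local diffeomorphism on $\mathcal R_l$. Hence $g_0$ belongs to an attachment, defined for $|\gamma|<\delta$, with $\|g_\gamma\|<1$. Apply Proposition 6.1 with this $\delta$, and take $X=\{0\}$. The function (6.5) has the same strict and nonstrict sublevel sets at level $1$ as the norm, so it carries $Y$. Lemmas 6.2, 3.2 and 3.3 show that $Y$ occurs in degree $m+l$, with $n=m+1+2l$. This degree equals $n-k$. $\square$

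*Proof of Theorem 4.3.* Write $n=2N+2$ and $l=\lfloor(N-1)/2\rfloor$. By Propositions 5.3 and 5.4 and Lemma 3.2, a residue function of order $2N$ carries a wedge of $\binom{N-1}l$ spheres of dimension $l$. By Proposition 6.1 and Lemma 3.3, this wedge occurs in degree $2N+1=n-1$ for $n+1$ conditions. Finally,

$$\binom{N-1}{l}\ge\frac{2^{N-1}}N\ge\frac{2^{n/2}}{2n}.\qquad\square$$

*Proof of Theorem 4.4.* We first express the inequality $G\le0$ of Lemma 5.1 by separate conditions on the values of a complex polynomial $h$ of degree at most $2m$, where $2m+1>\max\{d,J\}$.

Choose $x_0\in\mathbb R$ and sets $X_1,X_2\subset\mathbb R$ of sizes $2m+1-d$ and $2m+1-J$, so that these points and $x_1,\dots,x_J$ are all distinct. Call the set of all of them $X$, and put $\pi(z)=\prod_{x\in X_1}(z-x)$. Impose

$$|\operatorname{Re}h(x)|\le0\quad(x\in X_1),\qquad|\operatorname{Im}h(x)|\le0\quad(x\in X_2).$$

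On the real line we then have $\operatorname{Re}h=\pi p$ with $p\in\Pi_d$ arbitrary. The values $\operatorname{Im}h(x_j)$, $1\le j\le J$, are arbitrary and determine $\operatorname{Im}h$. By Lagrange's formula, $\operatorname{Im}h(x_0)=\sum_{j\ge1}\lambda_j\operatorname{Im}h(x_j)$ with all $\lambda_j\ne0$. Impose also

$$\varphi_j\Big(\frac{\operatorname{Re}h(x_j)}{\pi(x_j)}\Big)-\lambda_j\operatorname{Im}h(x_j)\le0\quad(1\le j\le J),\qquad\operatorname{Im}h(x_0)-c\le0.$$

The solution set $Z$ is compact. The map $h\mapsto p$ takes it onto $\{G\le0\}$ and has a section, obtained by requiring equality for $1\le j\le J$. Hence $K$ is a homotopy retract of $Z$.

Write these conditions as $e_x(h(x))\le0$, $x\in X$. Replace $e_x(\gamma)$ by $\max\{e_x(\gamma),|\gamma|-R\}$, with $R$ so large that $Z$ is unchanged. The sublevel sets of $e_x$ are now compact. Their complements are connected, since each of the two functions in the maximum is nondecreasing along some ray from any given point. The function $E(h)=\max_xe_x(h(x))$ has compact sublevel sets, because $|X|\ge2m+2$. For small $\theta>0$ the map $Z\to K$ extends to $\{E\le\theta\}$, so $E$ carries $K$ at level $\theta$.

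Fix $S_0=b_0/a_0\in\mathcal R_m$ and a chart $S_h=S_0+h/a_0^2+O(|h|^2)$. The embeddings $h\mapsto S_{\delta h}$ exhibit $E$ as a limit, as $\delta\to0$, of the functions

$$E'(S)=\max_xe'_x(S(x)),\qquad e'_x(\gamma):=e_x\big(a_0(x)^2(\gamma-S_0(x))/\delta\big).$$

One of these carries $K$ at level $\theta$, by maps $\iota$ and $\varrho$. Choose $\theta'\in(0,\theta)$ with $E'\le\theta'$ on $\iota(K)$.

For each $x$, apply Lemma 6.3 to $\Omega=\{e'_x\le\theta'\}$ and $\Omega'=\{e'_x=\theta\}$. Consider (6.5) with $\mathcal N=\mathcal R_m$, restricted to $\{E'<\theta\}$. It is defined on $\iota(K)$, and we let $A$ exceed its maximum there. By Lemma 6.3 its sublevel set at level $A$ is closed in $\mathcal R_m$. The restriction of $\varrho$ to this set is therefore constant outside a compact subset of it, and so the function carries $K$ at level $A$.

Lemmas 6.2, 3.2 and 3.3 show that $K$ occurs in degree $m+L$, with $n=2L-1$. Since $L\ge|X|>m+1$, this degree is less than $n$. $\square$

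## 7. Conclusions

The bound $n$ in [2] is the exact threshold for a convex parameterization valid for all data. From degree $n$ upward the space of solution pairs is Euclidean, while in degree $n-1$ it can have arbitrary torsion in its homology.

We have not determined the full homotopy type of the sets constructed, and we do not know whether the suspension can be removed in degree $n-1$. The construction also uses the freedom to place the nodes, so it does not settle the corresponding question for covariance extension, where all nodes coincide.

## Appendix A. Deferred proofs

*Proof of Proposition 3.1.* Add $m-n$ real nodes. Map $(a,b)\in\mathcal P_m$ to the values of $b/a$ at these nodes, together with $ab^*+a^*b$ normalized to have mean $1$. The target is the product of two nonempty open convex sets: the values which keep the Pick matrix positive definite, and the normalized positive pseudo-polynomials of degree at most $m$.

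By the result quoted from [2], this continuous map is a bijection. By uniqueness it remains so in the self-conjugate case. The set $\mathcal P_m$ is open in an affine space of the same real dimension as the target, namely $2(2m-n)$ in the complex case and $2m-n$ in the self-conjugate case. Invariance of domain completes the proof. $\square$

*Proof of Lemma 3.2.* Let $U$ contain $\iota(Y)$ and a compact set outside which $\varrho$ is constant. Extend $\varrho$ by that constant to the closed set $\{F\le c\}\cup U^c$. Since $Y$ is an absolute neighborhood retract, $\varrho$ extends further to an open neighborhood $O$ of this set.

We have $F>c$ on the compact set $\bar U\setminus O$ and $F<c$ on $\iota(Y)$. Any $F'$ sufficiently close to $F$ on $U$ therefore satisfies $\{F'\le c\}\subset O$ and $\iota(Y)\subset\{F'<c\}$. For the last assertion, note that a function carries $Y$ whenever its restriction to an open set does, since $\varrho$ extends by its constant value. $\square$

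*Proof of Lemma 3.3.* Scale the values so that the level is $1$. The map $z\mapsto i(z-1)/(z+1)$ takes $\mathbb D^c$ onto $\mathbb H$ and turns conjugation into $z\mapsto-\bar z$. Together with $f=(1+S)/(1-S)$, it identifies $\{S\in\mathcal N\mid\|S\|\le1\}$ with the functions of degree exactly $m$ in some $\mathcal F_m$. Functions with $\|S\|<1$ give pairs in $\mathcal P_m$. Such functions exist, so $P>0$, and $\iota$ is the first map in (3.1).

Suppose that $f_j\to f$ in $\mathcal F_m$ and $\deg f=m$. Every limit point of the unit-length coefficient vectors of the $f_j$ represents $f$, and is therefore unique up to a scalar. Thus the functions of degree $m$ form an open subset of $\mathcal F_m$, on which the topology is that of coefficients. Extending $\varrho$ by its constant value gives the last map in (3.1). $\square$

*Proof of Proposition 5.3.* Let $\phi(s)=s^3/3-s+2/3=(s-1)^2(s+2)/3$. On $[-2,1]$ it vanishes at the endpoints and has maximum $\phi(-1)=4/3$. Take

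$$\Gamma=\sum_j\phi(s_j)+|y|^2-\tfrac43l-\delta^2.$$

This is negative on the $l$-skeleton of the cube $[-2,1]^N\times\{0\}$.

For each $l$-element set $A\subset\{2,\dots,N\}$, let $S_A$ be the boundary of the face on which $s_j=1$ for $j\notin A\cup\{1\}$. These $l$-spheres share the vertex $(1,\dots,1)$, so they define a map $\iota$ from their wedge into $\{\Gamma<0\}$.

The point with $y=0$, $s_j=-1$ for $j\in A$, and $s_j=1$ otherwise, is a nondegenerate critical point. It lies on $S_A$ and on no other of the spheres. Changing each variable separately, choose small disjoint charts around these points in which

$$\Gamma=|y'|^2-|w|^2-\delta^2,\qquad S_A=\{y'=0\},\qquad w\in\mathbb R^l.$$

For small $\delta$, the part of $\{\Gamma\le0\}$ with $|w|\le\delta$ is compact in the chart. Map it by $w$ onto $\{|w|\le\delta\}/\{|w|=\delta\}$, regarded as the sphere indexed by $A$. Send the rest of $\{\Gamma\le0\}$ to the base point. With suitable orientations, the composite with $\iota$ maps each sphere to itself with degree $1$, and is thus homotopic to the identity. $\square$

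*Proof of Lemma 6.2.* For $S\in\mathcal R_m$ and $e_x\in\mathcal R_{l_x}$ with $e_x(\infty)=0$, put

$$S_\eta(z)=S(z)+\sum_{x\in X}e_x\Big(\frac{z-x}\eta\Big).$$

On a relatively compact open set of such tuples, and for small $\eta>0$, the poles of the summands lie in disjoint regions. By partial fractions and equality of dimensions, $(S,e)\mapsto S_\eta$ is an open embedding into $\mathcal R_{m+L}$.

Require $S_\eta$ to take the old values at the old nodes. For each node $\zeta$ of $g^x$, require also that $S_\eta(x+\eta\zeta)$ equal the common value $g^x_\gamma(\zeta)$. These equations extend smoothly to $\eta=0$, where they read

$$S\in\mathcal N,\qquad S(x)+e_x(\zeta)=g^x_\gamma(\zeta).$$

They are regular there, since the first group is a submersion in $S$ and the second has invertible derivative in the $e_x$. The tuples with $e_x=g^x_{S(x)}-S(x)$ form an open part of their solution set, so the implicit function theorem provides the embeddings.

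For real $z$ with $|z-x|\le\sqrt\eta$ we have $S_\eta(z)=S(x)+e_x((z-x)/\eta)+o(1)$. At all other real points, $S_\eta(z)=S(z)+o(1)$. Hence $\|S_\eta\|$ tends to (6.5), uniformly on compact sets. $\square$

*Proof of Lemma 6.3.* We first construct a rational function $R$ with $R(\infty)=\infty$ such that $R(\overline{\mathbb H})$ contains $\Omega'$ and misses $\Omega$.

Fix $\gamma_0\in\Omega$. The map $\gamma\mapsto1/(\gamma-\gamma_0)$ sends the complement of $\Omega$ in the sphere to a plane domain, and it sends $\Omega'\cup\{\infty\}$ to a compact subset $\Omega''$ containing $0$. Delete from this domain two points outside $\Omega''$, and let $\chi$ be the universal covering map from the unit disc onto what remains.

The fibers of $\chi$ are infinite, so $\chi$ has zeros arbitrarily near the unit circle. Choose a zero $u_0$ such that $\chi(\{|u|<|u_0|\})\supset\Omega''$. Approximate $\chi(u_0u)$ uniformly on the closed disc by a nonconstant polynomial $Q$ with $Q(1)=0$. If the approximation is close, the image of the closed disc under $Q$ lies in the domain and, by Hurwitz's theorem, contains $\Omega''$. Then

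$$R(z):=\gamma_0+1\Big/Q\Big(\frac{z-i}{z+i}\Big)$$

has the required properties. Let $O=\mathbb C\setminus R(\overline{\mathbb H})$.

We now use the usual linear fractional description of rational interpolants; cf. [1]. Write $R=a/b$ in lowest terms, with $a$ monic of degree $l>\deg b$. Choose $\tau$ of degree $2l$, with leading coefficient $-1$ and with simple zeros in $\mathbb H$ at which $b\ne0$. Solve $bC+aD=\tau$ with $\deg C<l$, and put

$$g_\gamma=\frac{C+\gamma D}{\gamma b-a},\qquad\gamma\in O.$$

The denominator has no zeros in $\overline{\mathbb H}$. Since $D$ has degree $l$ and leading coefficient $-1$, we have $g_\gamma(\infty)=\gamma$. The identity

$$b(C+\gamma D)-D(\gamma b-a)=\tau\tag{A.1}$$

shows that $g_\gamma$ has degree exactly $l$, and that $g_\gamma=D/b$ at the zeros of $\tau$. So $g_\gamma$ is an attachment.

Finally, let $\gamma$ be a limit of points $\gamma_j\in O$ with $\|g_{\gamma_j}\|\le A$. Then $\gamma b-a$ has no zeros in $\mathbb H$, and $|C+\gamma D|\le A|\gamma b-a|$ on $\mathbb R$. By (A.1), a real zero of $\gamma b-a$ would be a zero of $\tau$, which is impossible. Hence $\gamma\in O$. $\square$
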